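# HOW MUCH DOES OVERLAP HELP? SHARP GUARANTEES FOR THE BATCH HISTOGRAM OF AN ARBITRARY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offsetting batches by $1/k$ of their length lowers the variance of the batch-means variance estimator by the fraction $g_k=(1-k^{-2})/3$. This classical figure comes from a Gaussian calculation. Batching is now used to approximate the entire sampling distribution of an arbitrary estimator, and we ask what overlap is *guaranteed* to save in that generality. We prove that, in a long run, overlap lowers the expected Cramér–von Mises error of the batch histogram by at least the fraction $\frac25g_k$, for every estimator with a continuous law. The constant $\frac25$ is best possible. Half overlap saves exactly 10% in the worst case, and the worst-case saving from full overlap lies between 13.33% and 13.45%. We also find the sharp constants for individual levels and for a class of tail weights. No moments, convergence rate or limit law are assumed, and the guarantees extend to dependent output under mixing and stability conditions.

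**Keywords:** output analysis, overlapping batches, subsampling, variance reduction

## 1. INTRODUCTION

Consider a simulationist who has computed an estimator $\theta_n=\theta(P_n)$ from output $(Y_1,\ldots,Y_n)$ and wants to assess its error. Jeon, Chu, Pasupathy and Shashaani (2023) propose recomputing the estimator on batches of contiguous observations and treating the histogram of the results as the basic inferential object. Their OB-I and OB-II random measures are this histogram, centered at $\theta_n$ and at its own mean, respectively.

The simulationist must decide how much the batches should overlap. Overlap multiplies the number of evaluations of $\theta(\cdot)$, and the method is intended for estimators about which little is known. This paper asks whether that expense is repaid for *every* estimator, and by how much.

### 1.1. The Error of a Batch Histogram

Let the batch size be $m$, and let $n=Nm$ with $N\ge2$. For a divisor $k$ of $m$, offset consecutive batches by $m/k$, giving $b=k(N-1)+1$ batches. The choices $k=1$, $k=2$ and $k=m$ are no overlap, half overlap and full overlap.

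Let $F_m$ be the distribution function of the real-valued estimator $\theta(P_m)$, and let $P_J$ be the empirical measure of $(Y_t)_{t\in J}$. On the probability scale, the batch estimates and their histogram are

$$U_h:=F_m\big(\theta(P_{\{h+1,\ldots,h+m\}})\big),\qquad \hat H_k(p):=\frac1b\sum_{i=0}^{b-1}\mathbb I\{U_{im/k}\le p\}.$$

When $F_m$ is continuous, $\hat H_k(p)$ has mean $p$. For a weight measure $w$ on $(0,1)$, we measure its error by

$$R_k:=\int \mathbb E\big(\hat H_k(p)-p\big)^2\,w(\mathrm dp). \tag{1}$$

Lebesgue measure gives the Cramér–von Mises criterion, and a point mass gives the variance at one level. For independent output and fixed $m$, the *gain from overlap* is

$$G_k:=1-\lim_{N\to\infty}R_k/R_1 .$$

**Remark 1 (Centering).** The criterion (1) isolates the fluctuation of the histogram. As an approximation to the law of $\theta_n-\theta$, the OB-I measure also carries errors from centering and from the batch size. Our percentages refer to (1). Corollary 4.3 shows that, for independent output, the *absolute* saving carries over unchanged to the total error of OB-I.

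**Remark 2 (Vector Parameters).** For $\theta\in\mathbb R^d$, the results apply to each coordinate and to each linear combination with a continuous law.

### 1.2. Overlap as a Variance Reduction Device

For the batch-means variance estimator, Meketon and Schmeiser (1984) showed that full overlap saves one third of the variance. Welch (1987) treated partial overlap, for which the saving is

$$g_k:=\tfrac13(1-k^{-2}).$$

Overlap is also standard in subsampling (Politis, Romano and Wolf, 1999). For block maxima, sliding and disjoint blocks are compared by Bücher and Segers (2018) and by Zou, Volgushev and Bücher (2021). Jeon et al. compare them experimentally.

These results either evaluate the gain under a particular limit law or show that it is nonnegative. For general averages over batches, nonnegativity is all that can be said, since the average of the batch means gains nothing from overlap.

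The closest result that we know concerns one level at half overlap. It is the extremal theorem of Ahlswede and Katona (1978) and of Gandolfi, Keane and de Valk (1989), stated as Theorem 2.3 below. Applied level by level, it gives the Cramér–von Mises criterion a constant of only $0.194$ in place of $0.4$. The loss arises because no single estimator is worst at all levels.

Our argument treats all levels together. It averages over a circle, as in Katona (1972), and uses a pigeonhole count familiar from lower bounds for minimizer sampling of strings (Kille et al., 2024). To our knowledge, the resulting rank inequality and the guarantees below are new.

### 1.3. Summary of Insight and Contribution

1. (guarantee) Every estimator with a continuous law has $G_k\ge c_wg_k$, with an explicit constant $c_w$. For the Cramér–von Mises criterion, $c_w=2/5$.
2. (sharpness) The sample maximum attains the bound at $k=2$. For the Cramér–von Mises criterion, it is within a factor $121/120$ of the bound at every $k$.
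3. (rank inequality) Among all sliding-window statistics of independent data, the maximum minimizes every integer moment of the larger of two neighboring ranks.
4. (dependence) The guarantee holds asymptotically for absolutely regular output when the estimator is insensitive to a vanishing fraction of its data.

## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notation

(i) $x\vee y:=\max(x,y)$. (ii) $(x)_l:=x(x-1)\cdots(x-l+1)$, with $(x)_0=1$. (iii) $A\triangle B$ is the symmetric difference of two sets. (iv) For a lag $h\geq0$,

$$C(h):=\int\mathrm{Cov}\big(\mathbb I\{U_0\le p\},\mathbb I\{U_h\le p\}\big)\,w(\mathrm dp),\qquad C_0:=\int p(1-p)\,w(\mathrm dp).$$

(v) For $0\le h\le m$, $\Delta(h):=C_0-C(h)-C(m-h)$.

Under Assumption 1 below, $C(0)=C_0$ and

$$R_k=\frac1b\sum_{|i|<b}\Big(1-\frac{|i|}b\Big)C(|i|m/k). \tag{2}$$

### 2.2. Definitions

**Definition 2.1 (Admissible Weight).** A measure $w$ on $(0,1)$ with $0<C_0<\infty$ is *admissible* if $w=w_1+w_2$, where

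- $w_1$ has density $\sum_{s\ge1}a_sp^{s-1}$ with all $a_s\ge0$, and
- $w_2$ is any nonnegative measure on $[1/2,1)$.

Its *overlap constant* is

$$c_w:=\frac2{C_0}\int p\,(1-\sqrt p)^2\,w(\mathrm dp). \tag{3}$$

Weights that emphasize the lower tail are handled by replacing $\theta$ with $-\theta$.

### 2.3. Assumptions

**Assumption 1 (Stationarity and Continuity).** The sequence $\{Y_t,t\in\mathbb Z\}$ is stationary, $\theta(\cdot)$ is a measurable real-valued functional of the empirical measure, and $F_m$ is continuous for the batch sizes considered.

**Assumption 2 (Independence).** The $Y_t$ are independent and identically distributed (iid).

**Assumption 3 (Absolute Regularity).** The absolute regularity coefficients $\beta(\ell)$ between $\sigma(Y_t,t\le0)$ and $\sigma(Y_t,t\ge\ell)$ are summable.

**Assumption 4 (Stability).** For every deterministic sequence $J_m\subset\mathbb Z$ with $|J_m\triangle\{1,\ldots,m\}|=o(m)$,

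$$F_m(\theta(P_{J_m}))-F_m(\theta(P_m))\xrightarrow{p}0 .$$

Section 4 uses Assumptions 1 and 2. Section 5 replaces Assumption 2 by Assumptions 3 and 4.

### 2.4. Useful Results

**Theorem 2.2 (Hoeffding, 1948).** Let $f$ be a symmetric, square-integrable function of $L$ iid arguments. There are numbers $\sigma_r^2\ge0$ such that two evaluations of $f$ sharing exactly $j$ arguments have covariance

$$\gamma(j)=\sum_{r=1}^L\binom jr\sigma_r^2 .$$

**Theorem 2.3 (Ahlswede and Katona, 1978; Gandolfi, Keane and de Valk, 1989).** Let $Z_1,Z_2,Z_3$ be iid, and let $A$ be a symmetric set with $P((Z_1,Z_2)\in A)=p$. Then $P((Z_1,Z_2)\in A,\ (Z_2,Z_3)\in A)$ is at most $p^{3/2}$ if $p\ge1/2$, and at most $2p-1+(1-p)^{3/2}$ if $p\le1/2$.

**Theorem 2.4 (Decoupling, see Yu, 1994).** Take $K$ blocks of $\{Y_t\}$, with consecutive blocks at distance at least $\ell$. Their joint law is within total variation distance $(K-1)\beta(\ell)$ of the product of their marginal laws.

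## 3. EXAMPLE SIMULATION SETTINGS

### Example I (Average Cost)

Suppose $\theta(P_m)$ is the mean of iid normal costs and $w$ is Lebesgue measure. Then $C(h)+1/3$ is the probability that an independent batch estimate exceeds two estimates at lag $h$. The bivariate normal orthant formula gives

$$C(h)=\frac1{2\pi}\arcsin\Big(1-\frac h{2m}\Big)-\frac1{12},\qquad 0\le h\le m. \tag{4}$$

### Example II (Worst Delay)

Suppose $\theta(P_m)$ is the largest of $m$ iid continuous delays. Two batches at lag $h\le m$ together contain $m+h$ observations. With $\rho=h/m$,

$$P(U_0\le p,U_h\le p)=p^{1+\rho},\qquad \Delta(h)=\int p(1-p^\rho)(1-p^{1-\rho})\,w(\mathrm dp). \tag{5}$$

### Example III (Optimized Performance)

Suppose $\theta(P_m)$ is the optimal value of a sample-average problem with several nearly tied solutions or heavy-tailed costs. Its law may be far from normal, and no formula for $C(h)$ need be available. An estimator-free guarantee is most useful in settings of this kind.

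## 4. THE GAIN FROM OVERLAP FOR INDEPENDENT OUTPUT

Throughout this section, Assumptions 1 and 2 hold, $m$ is even, $k$ divides $m$, and $w$ is admissible.

**Theorem 4.1 (Guaranteed Gain).** Every estimator satisfies

$$G_k\ge c_wg_k, \tag{6}$$

and, for every $N\ge2$,

$$\frac{R_k}{R_1}\le\frac N{N-1+1/k}\,(1-c_wg_k). \tag{7}$$

Moreover,

$$4g_k\,G_2\le G_k\le2(1-1/k)\,G_2. \tag{8}$$

**Theorem 4.2 (Sharpness).** The sample maximum of Example II has the following properties.

(a) It satisfies $G_2=c_wg_2$. For every $N$, it has the largest $R_2$ among all estimators.

(b) If $w$ is Lebesgue measure, then $G_k\le\frac{121}{120}c_wg_k$ for every $k$, and $G_k\to5-12\log(3/2)$ as $k\to\infty$.

(c) If $w$ is a point mass at $p\ge1/2$, then $G_k\le1.011\,c_wg_k$ for every $k$.

Some observations precede the proofs.

1. Evaluating (3) gives $c_w=2/5$ for the Cramér–von Mises criterion. For the upper-tail Anderson–Darling weight $\mathrm dp/(1-p)$, it gives $c_w=34/3-16\log2\approx0.243$.
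2. At a single level $p\ge1/2$, the constant is $c_w=2(1-\sqrt p)/(1+\sqrt p)$. It equals $0.343$ at the median and $0.053$ at $p=0.9$. Overlap therefore promises little far in the tail.
3. By (8), half overlap always delivers at least half of the gain from full overlap. For large $m$, it delivers at most about three quarters.
4. For the Cramér–von Mises criterion, part (a) gives the exact finite-sample worst case
$$\min_{\text{estimators}}(R_1-R_2)=\frac{(N-1)(2N-5)}{30N(2N-1)^2}. \tag{9}$$
Half overlap thus helps every estimator once the run is three batches long. It can hurt when $N=2$.

We next return to the OB-I measure. Write $\varepsilon_{i,n}$ for the $i$th batch estimate minus $\theta_n$. Set $K_n(t):=P(\sqrt n(\theta_n-\theta)\le t)$ and $t_p:=\sqrt m\,(F_m^{-1}(p)-\theta_n)$. The total error of OB-I, measured against the true sampling distribution, is

$$R_k^{\rm I}:=\mathbb E\int\Big(\frac1b\sum_i\mathbb I\{\sqrt m\,\varepsilon_{i,n}\le t_p\}-K_n(t_p)\Big)^2w(\mathrm dp).$$

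**Corollary 4.3 (Total Error of OB-I).** If $w$ is finite, then $R_1^{\rm I}-R_k^{\rm I}=R_1-R_k$. The same holds with any positive scalings in place of $\sqrt m$ and $\sqrt n$.

Theorem 4.1 rests on two results. The first requires no symmetry.

**Theorem 4.4 (Rank Inequality for Sliding Windows).** Let $Z_1,Z_2,\ldots$ be iid, and let $f$ be any measurable real function of $q\ge1$ arguments. Put $X=f(Z_1,\ldots,Z_q)$ and $X'=f(Z_2,\ldots,Z_{q+1})$, with common distribution function $F$. For every integer $s\ge1$,

$$\mathbb E\big[F(X\vee X')^s\big]\ge\frac{q+1}{q(s+1)+1}. \tag{10}$$

Equality holds when $f$ is the maximum of continuous real variables.

**Lemma 4.5 (Pairing of Lags).** In the setting of Theorem 2.2, let $L$ be even and put $D(j):=\gamma(L)-\gamma(j)-\gamma(L-j)$. For $0\le j\le L$,

$$\frac{4j(L-j)}{L^2}\,D(L/2)\le D(j)\le D(L/2).$$

It is tempting to bypass Lemma 4.5 by showing that the sample maximum is worst at each lag. That statement is false.

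**Lemma 4.6 (Failure at Long Lags).** Let $w$ be Lebesgue measure and $m/2<h<m$. Some estimator with a continuous law has a strictly larger $C(h)$ than the sample maximum.

### 4.1. Proofs

*Proof of Theorem 4.4.* Put $M=q(s+1)+1$. Place $M$ iid variables on a circle, and read all indices modulo $M$. Define

$$x_j:=f(Z_{jq+1},\ldots,Z_{jq+q}),\qquad E_j:=\{x_j\vee x_{j+s+1}\ge x_{j+1}\vee\cdots\vee x_{j+s}\}.$$

Since $(s+1)q\equiv-1$, we have $x_{j+s+1}=f(Z_{jq},\ldots,Z_{jq+q-1})$. Thus $(x_{j+s+1},x_j)$ has the law of $(X,X')$, and it uses the $q+1$ variables $Z_{jq},\ldots,Z_{jq+q}$. The values $x_{j+1},\ldots,x_{j+s}$ use disjoint groups of the remaining $sq$ variables. They are therefore independent copies of $X$, independent of the pair. Hence

$$P(E_j)=\mathbb E\big[F(X\vee X')^s\big]\quad\text{for every }j. \tag{11}$$

We claim that at least $q+1$ of the $M$ events $E_j$ occur in every realization. Rank the positions $j$ by the values $x_j$, breaking ties in a fixed way. Let $\pi(j)$ be the highest-ranked position in the arc $\{j,\ldots,j+s\}$.

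Each position belongs to $s+1$ arcs, so $\pi$ takes at least $\lceil M/(s+1)\rceil=q+1$ values. Since $q+1\ge2$, a full turn of the circle meets at least $q+1$ indices with $\pi(j)\ne\pi(j+1)$.

If $E_j$ fails, the highest-ranked position in $\{j,\ldots,j+s+1\}$ is interior, and so $\pi(j)=\pi(j+1)$. This proves the claim. Taking expectations and using (11) gives (10).

For the maximum, $P(F(X\vee X')\le p)=p^{1+1/q}$, and the $s$th moment of this law is the right side of (10). ∎

*Proof of Lemma 4.5.* The cases $j=0$ and $j=L$ are immediate, so let $1\le j\le L-1$. By Theorem 2.2,

$$D(j)=\sum_r\sigma_r^2\,n_r(j),\qquad n_r(j):=\binom Lr-\binom jr-\binom{L-j}r .$$

The map $x\mapsto\binom xr$ is convex on the nonnegative integers. Hence $n_r(j)\le n_r(L/2)$, which gives the upper bound.

For the lower bound, split $L$ objects into parts of sizes $j$ and $L-j$. Then $r!\,n_r(j)$ counts the sequences of $r$ distinct objects that meet both parts. Classify each sequence by the first position, $l+2$, at which it changes part. This gives

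$$r!\,n_r(j)=j(L-j)\sum_{l=0}^{r-2}\big[(j-1)_l+(L-j-1)_l\big]\,(L-l-2)_{r-l-2}.$$

By the same convexity, each bracket is smallest at $j=L/2$. So $n_r(j)/\{j(L-j)\}\ge n_r(L/2)/(L/2)^2$, and summing over $r$ completes the proof. ∎

*Proof of Theorem 4.1.* We first bound the covariance at half overlap. Regard successive half-batches as the iid variables $Z_1,Z_2,Z_3$, and put

$$\delta(p):=P(U_0\le p,\ U_{m/2}\le p).$$

We have $\mathbb E[(U_0\vee U_{m/2})^s]=1-\int_0^1sp^{s-1}\delta(p)\,\mathrm dp$. Theorem 4.4 with $q=2$ therefore gives

$$\int_0^1p^{s-1}\big(\delta(p)-p^2\big)\,\mathrm dp\le\int_0^1p^{s-1}\big(p^{3/2}-p^2\big)\,\mathrm dp,\qquad s\ge1.$$

Both integrands are nonnegative, the first by Theorem 2.2. We may thus multiply by $a_s$ and sum over $s$. On $[1/2,1)$, Theorem 2.3 gives $\delta(p)\le p^{3/2}$. Adding the contributions of $w_1$ and $w_2$,

$$C(m/2)\le\int(p^{3/2}-p^2)\,w(\mathrm dp),\qquad\text{that is,}\qquad\Delta(m/2)\ge\tfrac12c_wC_0. \tag{12}$$

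Next, $C(h)\ge0$ for all $h$, and $C(h)=0$ for $h\ge m$. Pairing lag $h$ with lag $m-h$ gives

$$C_0+2\sum_{i=1}^{k-1}C(im/k)=kC_0-\sum_{i=1}^{k-1}\Delta(im/k). \tag{13}$$

Since $R_1=C_0/N$, equations (2) and (13) yield

$$G_k=\frac1{kC_0}\sum_{i=1}^{k-1}\Delta(im/k),\qquad\frac{R_k}{R_1}\le\frac{kN}b\,(1-G_k). \tag{14}$$

For each $p$, the indicator $\mathbb I\{U_0\le p\}$ is a symmetric function of $m$ iid observations. Apply Lemma 4.5 with $L=m$ and integrate against $w$. This gives

$$4\,\frac ik\Big(1-\frac ik\Big)\Delta(m/2)\le\Delta(im/k)\le\Delta(m/2).$$

We have $\sum_{i=1}^{k-1}\frac ik(1-\frac ik)=kg_k/2$ and $G_2=\Delta(m/2)/(2C_0)$, so summing over $i$ proves (8). By (12), $G_2\ge c_w/4$, which proves (6). Substituting (6) into (14) proves (7). ∎

*Proof of Theorem 4.2.* (a) By (5), the sample maximum attains equality in (12). Also

$$R_2=b^{-1}\big\{C_0+2(1-1/b)\,C(m/2)\big\}$$

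is increasing in $C(m/2)$. This proves (a). Taking $C_0=1/6$, $C(m/2)=1/15$ and $b=2N-1$ gives (9).

(b) Put $x=\rho(1-\rho)\in[0,1/4]$. Integrating (5) gives $\Delta(h)/C_0=5x/(6+x)$. The convex function $1/(6+x)$ lies below its chord $\frac16-\frac{2x}{75}$ on $[0,1/4]$.

Over the lags $\rho=i/k$, we have $\sum x=(k^2-1)/(6k)$ and $\sum x^2=(k^4-1)/(30k^3)$. For $k\ge2$, equation (14) then gives

$$\frac{G_k}{\frac25g_k}\le\frac{25}4\Big(\frac16-\frac2{75}\cdot\frac{k^2+1}{5k^2}\Big)=\frac{121}{120}-\frac1{30k^2}.$$

As $k\to\infty$, the Riemann sum in (14) tends to $\int_0^1\frac{5x}{6+x}\,\mathrm d\rho=5-12\log(3/2)$.

(c) Put $y=\frac12\log(1/p)\le\frac12\log2$. By (5), $\Delta(h)$ is proportional to $\sinh(\rho y)\sinh((1-\rho)y)$.

The function $\log(\sinh t/t)$ is convex and vanishes at zero, so it is superadditive. Consequently $\sinh(\rho y)\sinh((1-\rho)y)\le\rho(1-\rho)\,y\sinh y$, and

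$$\frac{\Delta(h)}{4\rho(1-\rho)\Delta(m/2)}\le\frac y2\coth\frac y2\le1+\frac{y^2}{12}<1.011 .$$

Sum over the lags in (14) and use (a). ∎

*Proof of Corollary 4.3.* For each $p$, the average inside $R_k^{\rm I}$ equals $\hat H_k(p)$ almost surely. Write $T=K_n(t_p)$. Then

$$\mathbb E(\hat H_k(p)-T)^2-\mathbb E(\hat H_k(p)-p)^2=\mathbb E(T-p)^2-2\,\mathbb E\big[(\hat H_k(p)-p)(T-p)\big].$$

The variable $T$ is a symmetric function of $(Y_1,\ldots,Y_n)$. By exchangeability, $\mathbb E[(\mathbb I\{U_h\le p\}-p)(T-p)]$ is the same for every batch. The right side therefore does not depend on $k$. Integrating against $w$ completes the proof. ∎

*Proof of Lemma 4.6.* Put $j=m-h$, so that $1\le j<m/2$. Let each observation consist of a uniform value on $(0,1)$ and an independent mark, present with probability $\epsilon$. Fix $\eta>0$.

On a batch with no marks, the estimator is the largest value. On a batch with a mark, it is the largest value plus 2 if all unmarked values exceed $1-\eta$, and the largest value minus 2 otherwise. Call these two outcomes *promotion* and *demotion*. This estimator has a continuous law.

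Let $X,X'$ be the estimates from two batches sharing $j$ observations, and let $X''$ come from a third, disjoint batch. The function

$$\Psi(\epsilon):=P(X''>X\vee X')=C(h)+1/3$$

is a polynomial in $\epsilon$. Its value $\Psi(0)=m/(3m-j)$ is that of the sample maximum.

Put $c=\eta^{m-1}$, and suppose that exactly one of the $3m-j$ observations is marked.

- If it is in the third batch ($m$ cases), the event $X''>X\vee X'$ requires promotion and has probability $c$.
- If it is in exactly one of the first two batches ($2(m-j)$ cases), the event has probability at least $\frac12-cm\eta$. Indeed, promotion forces a shared value above $1-\eta$, and $P(X''>1-\eta)\le m\eta$.
- If it is shared ($j$ cases), the event requires two demotions and has probability at least $1-2c$.

The derivative $\Psi'(0)$ is the sum of these probabilities minus $(3m-j)\Psi(0)=m$. Hence

$$\Psi'(0)\ge c\,\{m-2j-2m(m-j)\eta\},$$

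which is positive for small $\eta$. ∎

## 5. THE GAIN FROM OVERLAP FOR DEPENDENT OUTPUT

Simulation output is usually serially dependent. The guarantee survives in the small-batch regime.

**Theorem 5.1 (Dependent Output).** Suppose Assumptions 1, 3 and 4 hold, and let $w$ be finite and admissible. As $m\to\infty$ and $N\to\infty$, uniformly over the divisors $k$ of $m$,

$$\frac{R_k}{R_1}\le1-c_wg_k+o(1).$$

Two observations concern Assumption 4.

1. It holds for a sample mean with absolutely summable autocovariances and a nondegenerate central limit theorem. Changing $o(m)$ indices then moves the mean by $o(m^{-1/2})$ in $L^2$.
2. It holds for the maximum of iid continuous output, because the two maxima coincide with probability tending to one. The constant $c_w$ is therefore also best possible in Theorem 5.1.

*Proof of Theorem 5.1.* We first reduce to independent blocks. Put

$$L=2\lceil m^{1/4}\rceil,\qquad u=\lfloor m/L\rfloor,\qquad\ell=\lfloor\sqrt m\rfloor,$$

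and define $B_a=\{(a-1)u+1,\ldots,au-\ell\}$ and $J_a=B_{a+1}\cup\cdots\cup B_{a+L}$.

Call $(a,h)$ *matched* if $0\le a\le L$, $0\le h\le m+\ell$ and $|a-Lh/m|\le1$. For a matched pair,

$$|J_a\triangle\{h+1,\ldots,h+m\}|=O(L\ell+u)=o(m).$$

Assumption 4 applies to every sequence of matched pairs. With stationarity, it shows that $F_m(\theta(P_{J_a}))-U_h\to0$ in probability, uniformly over matched pairs.

Replace the data in $B_1,\ldots,B_{2L}$ by independent blocks with the same marginal laws. By Theorem 2.4, this changes probabilities by at most $2L\beta(\ell)$. That bound tends to zero, since $\beta$ is nonincreasing and summable. Let $V_a$ be the resulting version of $F_m(\theta(P_{J_a}))$. Each $V_a$ is the same symmetric function of $L$ consecutive iid blocks.

Every $U_h$ is uniform on $(0,1)$, so

$$P(V_0\le p,V_a\le p)-P(U_0\le p,U_h\le p)\to0 \tag{15}$$

uniformly over $p$ and over matched pairs. In particular, the distribution function of $V_0$ tends uniformly to the identity. Define $\tilde C(a)$ from $(V_0,V_a)$ as $C(h)$ was defined from $(U_0,U_h)$. Then $\tilde C(a)=C(h)+o(1)$ for matched pairs.

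Next we recover (12). Theorem 4.4 allows ties, so for each fixed $s$,

$$\int_0^1p^{s-1}P(V_0\vee V_{L/2}\le p)\,\mathrm dp\le\int_0^1p^{s-1}p^{3/2}\,\mathrm dp+o(1).$$

The left side is at most $1/s$, and $\sum_sa_s/s=w_1((0,1))<\infty$. Dominated convergence therefore permits summation over $s$. For $w_2$, use Theorem 2.3, whose bound is uniformly continuous in the probability of $A$. Together these give

$$\tilde C(0)-2\tilde C(L/2)\ge\tfrac12c_wC_0-o(1).$$

For $0\le h\le m$, let $a$ be an integer nearest to $Lh/m$. Both $(a,h)$ and $(L-a,m-h)$ are matched. Lemma 4.5 now gives, uniformly in $h$,

$$\Delta(h)\ge2c_wC_0\,\frac hm\Big(1-\frac hm\Big)-o(1). \tag{16}$$

It remains to control the lags $h\ge m$. For these, $|C(h)|\le w((0,1))\,\beta(h-m+1)$. If $m\le h\le m+\ell$, then $(L,h)$ is matched for large $m$, and $\tilde C(L)=0$. Thus $\sup_{h\ge m}|C(h)|\to0$, and

$$\frac1k\sum_{i\ge k}|C(im/k)|\le\sup_{h\ge m}|C(h)|+w((0,1))\sum_{l\ge1}\beta(lm)\to0 .$$

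Finally, $kN/b\to1$ and $k/b\to0$ uniformly in $k$. Equations (2) and (13) therefore give

$$NR_k=C_0-\frac1k\sum_{i=1}^{k-1}\Delta(im/k)+o(1),\qquad NR_1=C_0+o(1).$$

Inserting (16) completes the proof. ∎

## 6. NUMERICAL ILLUSTRATION

Table 1 evaluates the preceding formulas for the Cramér–von Mises criterion. Its entries come from (4), (5), (6) and (14), and involve no simulation. The true worst-case ratio lies between the first two columns.

**Table 1.** Long-run error with overlap, relative to no overlap.

| $k$ | Guarantee $1-\frac25g_k$ | Sample maximum | Normal mean | Classical ratio $1-g_k$ |
|---|---|---|---|---|
| 2 | 0.9000 | 0.9000 | 0.8098 | 0.7500 |
| 3 | 0.8815 | 0.8810 | 0.7584 | 0.7037 |
| 4 | 0.8750 | 0.8742 | 0.7360 | 0.6875 |
| $\infty$ | 0.8667 | 0.8656 | 0.6920 | 0.6667 |

The last column refers to the batch-means variance estimator and is included for comparison.

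## 7. SUMMARY OF INSIGHT AND POSTSCRIPT

(a) In a long run, overlap improves the batch histogram of every estimator with a continuous law. Under the Cramér–von Mises criterion, two fifths of the classical gain is guaranteed, and no larger fraction is.

(b) When evaluations are expensive, half overlap is a sensible default. It roughly doubles their number and, for independent output, secures at least half of the gain from full overlap.

(c) The worst case is determined exactly at half overlap. For $k\ge3$, we determine the worst Cramér–von Mises gain only within the factor $121/120$. We do not know whether the sample maximum is extremal there, and Lemma 4.6 rules out a lag-by-lag proof.

(d) Corollary 4.3 uses independence and the symmetry of the OB-I center. It does not cover OB-II, whose center changes with the overlap, or the total error under dependence.
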